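# Occam's Razor and Convergent Guessing Under One Fixed Simplicity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An architecture exhibits convergent guessing if a hypothesis chosen at random from those that fit the data becomes accurate as the data grow. Wolpert proved that convergent guessing implies Occam's razor, using a simplicity measure that is recomputed for every learning set and every question. This paper removes both dependences. Every architecture with finitely many outputs has one fixed ranking of its hypotheses whose first fitting hypothesis guesses as well as a random fitting one, up to a total excess error of $O(\log^3 n)$ over the first $n$ learning set sizes. The same ranking serves all parent functions. Convergent guessing therefore implies Occam's razor at all but polylogarithmically many sizes. The converse holds on average over sizes, with no further assumption on the architecture. For $m$-bit inputs the ranking also serves all input distributions. For binary outputs and $n\le m$, the smallest excess that any ranking can then guarantee is determined up to a constant factor: it is $\log^2 m\cdot\log(1+n/\log^2 m)$.

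## Introduction

A finite set of input–output examples can usually be fitted in many ways. Occam's razor says to rank the possible explanations in advance and to adopt the first one that fits. Convergent guessing is the property that an explanation picked at random from those that fit is eventually accurate. The subject of this paper is how much the second idea tells us about the first.

The main theorem of Wolpert [16, theorem 2] says that, for finite output spaces, convergent guessing implies Occam's razor for large learning sets. It has three limitations.

First, it concerns "uniform" simplicity measures, which depend on the learning set and on the question being asked. Minimizing such a measure amounts to taking a plurality vote at each question. No ranking is fixed in advance, and no single explanation is selected. Wolpert argues that these dependences are needed [16, section 2.2].

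Second, the simplest guess is shown only to beat a blind guess. Its error can be twice that of a random fitting explanation [16, section 3.7].

Third, the converse needs an additional assumption, relating the mode of the guesses to their average [16, theorem 4].

All three limitations are addressed here. Write $g_t$ for the expected error of a random explanation fitting $t$ examples, and $\mu_t$ for that of the first fitting explanation in a ranking. It is shown that a single ranking satisfies

$$\sum_{t<n}(\mu_t-g_t)^+\le C\Lambda^2\log\left(1+\frac n{\Lambda^2}\right)$$

for all $n$ and all parent functions at once. For a fixed output space and a given input distribution, $\Lambda=\log n+O(1)$. If the ranking must serve all distributions on $m$-bit inputs, then $\Lambda=\log(mn)+O(1)$, and the bound is optimal for large $n\le m$. Nothing is assumed about the size or VC dimension of the architecture, and the architecture need not be able to represent the parent function.

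The later work closest to Wolpert's theorem falls into three groups.

- The errors of a vote and of a random voter have been compared in detail. The general factor is two [8, 10], and it drops to one under a competence assumption [14]. These results still use a vote at each question.
- The shortest fitting hypothesis and the random fitting hypothesis have been analyzed through description length and prior mass [2, 7, 9, 11]. Harel et al. [9] obtain parallel guarantees for the two rules for threshold networks with a noisy teacher. Such bounds do not control one rule's error by the other's for general architectures and parent functions.
- Board and Pitt [3] and Schapire [13] derive Occam algorithms from learnability. They start from a worst-case guarantee over a class of parent functions and preserve it up to polynomial factors.

The inequality above compares the two actual learning curves, for each parent function, with leading constant one. I know of no earlier result of this kind for a fixed ranking.

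Fixing the ranking has a price. Wolpert's conclusion holds at every large learning set size, whereas here a sparse set of sizes may be exceptional. The exceptions disappear if $g_t=o(1/\log t)$. In addition, only exact reproduction of the learning set is treated, not Wolpert's more general restrictions.

Section 1 sets up the formalism, and section 2 defines the ranking. Section 3 proves the inequality and the converse, using appendix A. Section 4 proves the matching lower bound, using appendix B.

## 1. The formalism

This section adapts the definitions of [16]. Logarithms are natural unless marked otherwise, $x^+=\max(x,0)$, and $C,c$ denote positive absolute constants.

### 1.1 Architectures and codes

The input space $X$ is a Borel subset of $\mathbb R^m$. The output space $Y\subset\mathbb R$ has $k\ge2$ elements and is scaled to have diameter 1. The smallest gap between outputs is $\kappa$.

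An *architecture* consists of a probability space $(\Phi,\pi)$ of *defining sets* and a jointly measurable map $(\phi,x)\mapsto(M,\phi)(x)\in Y$. For example, $\phi$ may be the weights of a neural net. In [16] the measure $\pi$ is uniform.

The loss of $\phi$ on an example $z=(x,y)$ is $\ell(\phi,z)=|(M,\phi)(x)-y|$. A *learning set* $\theta$ is a finite list of examples. Let $R(\theta)$ be the set of defining sets with zero loss on all of them, and let $V(\theta)=\pi(R(\theta))$.

A *code* is a sequence $\phi_1,\phi_2,\ldots$ of defining sets. Its simplicity measure is

$$S(\phi)=\log_2\min\{i:\phi_i=\phi\},$$

with $S=\infty$ for unlisted defining sets. This measure depends on the defining set alone, and at most $2^s$ defining sets have $S\le s$. It is thus a description length of the conventional kind. Its finite values have no ties, so the razor selects one defining set and uses it for every question.

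### 1.2 Sources of learning sets

Fix a reference probability measure $\nu$ on $X\times Y$, and let $j\ge1$ be an integer. A *source of order $j$* is a finite or infinite exchangeable sequence of examples $z_1,z_2,\ldots$ such that, for every $t$, the law of $\theta_t=(z_1,\ldots,z_t)$ is at most $e^{jt}\nu^t$.

In the following examples $\nu$ is the product of an input distribution $P_0$ and the uniform distribution on $Y$. The outputs are given by an arbitrary measurable *parent function* $f:X\to Y$.

1. The inputs are independent with law $P\le DP_0$. The order is $\lceil\log(kD)\rceil$. Independent noise in the outputs is also allowed.
2. $X=\{0,1\}^m$ and $P_0$ is uniform. Then example 1 covers every $P$, with $D=2^m$.
3. $X$ is finite, $P_0$ is uniform, and the inputs are drawn uniformly without replacement. This is Wolpert's average over learning sets and over questions outside them. The order is $1+\lceil\log k\rceil$, because $\prod_{i<t}(1-i/|X|)\ge t!/t^t\ge e^{-t}$.

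Averages over examples are written $\langle\cdot\rangle$.

### 1.3 Convergent guessing and Occam's razor

Let $\gamma(\theta,z)$ be the $\pi$-average of $\ell(\phi,z)$ over $R(\theta)$, or 1 if $V(\theta)=0$. Let $\omega(\theta,z)$ be the loss on $z$ of the first entry of the code that lies in $R(\theta)$, or 1 if there is none. Define

$$g_t=\langle\gamma(\theta_t,z_{t+1})\rangle,\qquad \mu_t=\langle\omega(\theta_t,z_{t+1})\rangle. \tag{1.1}$$

Then $g_t$ is Wolpert's expected guessing error, and *convergent guessing* means that $g_t\to0$.

Let $\varepsilon$ be the expected error of a guess drawn uniformly from $Y$. Considering the two extreme outputs shows that $\varepsilon\ge1/k$. As in [16, equation (3.1)], the *Occam error* compares the simplest guess with this blind guess:

$$E_{\rm Occam}(t)=\mu_t-\varepsilon. \tag{1.2}$$

*Occam's razor applies* at size $t$ if $E_{\rm Occam}(t)<0$.

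## 2. Sampled simplicity measures

A *sampled code* is obtained by drawing $\phi_1,\phi_2,\ldots$ independently from $\pi$, once and for all. The symbols $\mathbb E$ and $\Pr$ refer to this drawing.

If $V(\theta)>0$, the first entry in $R(\theta)$ has law $\pi(\cdot\mid R(\theta))$. Hence $\mathbb E\mu_t=g_t$ for each source. This is ordinary rejection sampling, and it has long been used in learning [1, 7].

The identity does not provide a fixed simplicity measure, because the code that works may depend on the parent function. We need one code that remains good when the parent function and the input distribution are chosen after the code has been seen. The standard derandomization argument [12] gives only a polynomially large family of codes, from which one must still choose at random. Nor can one simply prove that $\mu_t$ concentrates: a single accurate entry near the start of the code may decide the guess for nearly every learning set.

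## 3. Why convergent guessing implies Occam's razor for a fixed code

This section first treats learning sets drawn from one finite pool of examples. It then passes to all sources, removes the exceptional sizes under a mild rate condition, and proves the converse.

### 3.1 The idea of the argument

Divide the defining sets into accurate ones, with error about $\Lambda/t$ or less, and inaccurate ones. Each inaccurate defining set fits only a tiny fraction of the learning sets. Their combined effect is therefore sharply concentrated, and the choice of parent function cannot exploit it.

The accurate defining sets can be exploited, since a parent function may be found for which they appear late in the code. But they will be late by at most a polynomial factor $K$. This has the same effect as multiplying the weight of the inaccurate ones by $K$.

A potential function shows that such an advantage is used up after a total error of about $\log K$. It is renewed only when accurate defining sets are refuted, which happens about $\Lambda$ times while $t$ doubles. Each doubling therefore costs about $\Lambda^2$.

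### 3.2 A single pool of examples

Fix integers $r\ge1$ and $H\ge2$, and fix a *pool*, that is, a list of $N=4r$ examples. In this subsection $z_1,z_2,\ldots$ are the members of the pool in uniformly random order, and $r\le t<2r$.

Let $\eta(\phi)$ be the fraction of the pool on which $\phi$ errs, and let $\bar\ell(\phi)\le\eta(\phi)$ be its mean loss on the pool. Then

$$\langle\mathbf 1[\phi\in R(\theta_t)]\rangle\le(1-\eta(\phi))^t. \tag{3.1}$$

Put $\rho=N/(N-t)\le2$. Given $\theta_t$, a defining set $\phi\in R(\theta_t)$ errs on $z_{t+1}$ with probability $\rho\eta(\phi)$, and its expected loss is $\rho\bar\ell(\phi)$.

Set

$$L=\log(16r^2H),\qquad a=L/r,\qquad K=2rH.$$

Let $G=\{\phi:\eta(\phi)\le a\}$ and $B=\Phi\setminus G$. For $\theta=\theta_t$ define

$$U=\pi(G\cap R(\theta)),\quad W=\pi(B\cap R(\theta)),\quad w_1=\frac W{U+W},\quad w_K=\frac{KW}{U+KW},$$

with $w_1=w_K=0$ if $V=U+W=0$. Let $\chi\in[0,1]$ be the $\pi$-average of $\rho\bar\ell$ over $B\cap R(\theta)$, or 0 if $W=0$. Discarding the errors made by $G$ gives

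$$g_t\ge\langle\mathbf 1[V=0]\rangle+\langle\chi w_1\rangle. \tag{3.2}$$

We first bound $\mu_t$ in similar terms. Put $s=\lceil H/U\rceil\le2H/U$, with $s=\infty$ if $U=0$. Call $\theta$ *late* in either of two cases:

- $U>0$, and none of the first $s$ entries of the code lies in $G\cap R(\theta)$;
- $U=0<W$, and no entry lies in $B\cap R(\theta)$.

Each $\theta$ is late with probability at most $e^{-H}$. By Markov's inequality, $\langle\mathbf 1[\theta\text{ late}]\rangle\le1/r$ except with probability $re^{-H}$.

Let $\xi(\theta)$ be the value of $\rho\bar\ell$ at the first entry in $B\cap R(\theta)$, provided that this entry exists and has index at most $s$. Otherwise let $\xi(\theta)=0$.

If $V>0$ and $\theta$ is not late, the razor selects an entry of index at most $s$. Its expected loss is at most $2a$ if it lies in $G$, and equals $\xi(\theta)$ if it lies in $B$. Hence

$$\mu_t\le\langle\mathbf 1[V=0]\rangle+\langle\mathbf 1[\theta\text{ late}]\rangle+2a+\langle\xi\rangle. \tag{3.3}$$

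By (3.1), each member of $B$ fits at most a fraction $p=e^{-L}=1/(16r^2H)$ of the learning sets. Appendix A, applied with $u=1/r$, shows that

$$\langle\xi\rangle\le\mathbb E\langle\xi\rangle+1/r \tag{3.4}$$

except with probability $e^{-H}$. Moreover, whenever $W>0$,

$$\mathbb E\,\xi(\theta)\le\chi\min(1,2HW/U)\le\chi w_K+1/r. \tag{3.5}$$

To check the last step, put $x=W/U$. If $x\ge1/(2H)$, then $w_K\ge r/(r+1)$. On $[0,1/(2H)]$, the function $2Hx-Kx/(1+Kx)$ is convex and is at most $1/r$ at both ends. When $W=0$ we have $\mathbb E\,\xi(\theta)=0$.

Combining (3.2) through (3.5) shows that, except with probability $(r+1)e^{-H}$,

$$(\mu_t-g_t)^+\le2a+\frac3r+d_t,\qquad\text{where }d_t=\langle\chi(w_K-w_1)\rangle\ge0. \tag{3.6}$$

The numbers $d_t$ do not depend on the code. To sum them, introduce the potential

$$\Psi(U,W)=\log\frac{U+KW}{U+W}\in[0,\log K],\qquad\Psi(0,0)=0.$$

The next example changes $(U,W)$ to $(U',W')=((1-\alpha)U,(1-\beta)W)$. We take $\alpha=0$ if $U=0$, and $\beta=0$ if $W=0$. Given $\theta_t$, the mean of $\alpha$ is at most $2a$, and the mean of $\beta$ is at least $\chi$.

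For $U>0$,

$$\frac{\partial\Psi}{\partial W}=\frac{(K-1)U}{(U+KW)(U+W)}.$$

So $\Psi$ is concave in $W$, and $W\,\partial\Psi/\partial W=w_K-w_1$. It follows that

$$\Psi(U,W')\le\Psi(U,W)-\beta(w_K-w_1).$$

This also holds for $U=0$, where $w_K=w_1$. Changing the other argument gives

$$\Psi(U',W')-\Psi(U,W')\le\min\{\log K,\,-\log(1-\alpha)\}\le2\alpha\log K.$$

For the last inequality, use the first term of the minimum when $\alpha\ge1/2$. Otherwise use $-\log(1-\alpha)\le2\alpha$ and $K\ge4$.

Writing $\Psi_t$ for the potential at $\theta_t$ and averaging, we obtain

$$d_t\le\langle\Psi_t\rangle-\langle\Psi_{t+1}\rangle+4a\log K.$$

Thus $\sum_{t=r}^{2r-1}d_t\le(1+4L)\log K\le L+4L^2$. Since $L\ge3$, summing (3.6) yields

$$\Pr\left[\sum_{t=r}^{2r-1}(\mu_t-g_t)^+>6L^2\right]\le2r^2e^{-H}. \tag{3.7}$$

### 3.3 All sources at once

For each pair $j,r\ge1$ take $H=16jr$. Then $L=\log(256jr^3)\le8\log(2jr)$. Given the code, let $\mathcal B_{j,r}$ be the set of pools of length $4r$ for which the event in (3.7) occurs. By Fubini's theorem and Markov's inequality,

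$$\Pr\left[e^{4jr}\nu^{4r}(\mathcal B_{j,r})>1/r\right]\le2r^3e^{-12jr}\le e^{-8jr}.$$

These probabilities sum to less than $0.001$. Fix a code for which none of these events occurs.

Take any source of order $j$, and use its first $4r$ examples as the pool. This pool lies in $\mathcal B_{j,r}$ with probability at most $1/r$. By exchangeability, the source's value of $\mu_t-g_t$ is the average of the values for its pools. Convexity of $x^+$ therefore gives

$$\sum_{t=r}^{2r-1}(\mu_t-g_t)^+\le384\log^2(2jr)+1. \tag{3.8}$$

Now let $\Lambda=\log(2jn)$ and $r_0=\lceil\Lambda^2\rceil$. The sizes $t<\min(n,r_0)$ contribute at most 1 each. If $n>r_0$, the remaining sizes below $n$ are covered by $\lceil\log_2(n/r_0)\rceil$ applications of (3.8), with $r=r_0,2r_0,4r_0,\ldots$. This proves the inequality in the following theorem.

**Theorem 1.** *Take any architecture with finite output space and any reference measure. With probability at least $0.999$, a sampled code has the following property. For all $j,n\ge1$ and every source of order $j$ and length at least $4n$,*

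$$\sum_{t<n}(\mu_t-g_t)^+\le C\Lambda^2\log\left(1+\frac n{\Lambda^2}\right),\qquad\Lambda=\log(2jn). \tag{3.9}$$

*In particular, suppose that an infinite source of finite order exhibits convergent guessing. Then for each $\delta>0$, we have $\mu_t<\delta$ for all but $O(\log^3n)$ of the sizes $t<n$. Occam's razor therefore applies at all but $O(\log^3n)$ of those sizes.*

The last assertions follow because at most $2/\delta$ times the right side of (3.9) sizes can have $\mu_t-g_t\ge\delta/2$.

Theorem 1 also asks less of the guessing error than Wolpert's theorem does. For $k$ equally spaced outputs, his bound [16, equation (3.5)] requires $g_t$ to be below a threshold of order $k^{-1/2}$. Outside a sparse set of sizes, (3.9) requires only that $g_t$ stay a fixed amount below $\varepsilon$, which here is at least $1/4$.

### 3.4 Removing the exceptional sizes

Fix $j,n\ge1$ and let $H=16jn$. Call $\theta_n$ *unlucky* if, for some $1\le w\le n$, both of the following hold:

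- $V(\theta_n)\ge V(\theta_{n-w})/2>0$;
- of the entries of the code that lie in $R(\theta_{n-w})$, none of the first $H$ lies in $R(\theta_n)$.

Each $\theta_n$ is unlucky with probability at most $n2^{-H}$. Hence

$$\Pr\left[e^{jn}\nu^n(\text{unlucky})>1/n\right]\le n^2e^{jn}2^{-16jn}\le e^{-8jn}.$$

Fix a code for which none of these events occurs. Under any source of order $j$, unlucky learning sets then contribute at most $1/n$ to $\mu_n$.

Next fix $w$, and condition on a $\theta_{n-w}$ with $V(\theta_{n-w})>0$. Each of the next $w$ examples has the same conditional law, and every mistake costs at least $\kappa$. So the conditional mean of $1-V(\theta_n)/V(\theta_{n-w})$ is at most $w/\kappa$ times the conditional guessing error. Recall also that $\gamma=1$ when $V=0$. Markov's inequality now shows that the first condition above fails with probability at most $(2w/\kappa)g_{n-w}$.

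In the remaining case the razor selects one of at most $H$ candidates determined by $\theta_{n-w}$. Condition also on the unordered pool of the first $4n$ examples, and define $\eta$ as in section 3.2. A candidate with $\eta>u$ survives $w$ more examples with probability at most $e^{-uw}$. The largest $\eta$ among the survivors therefore has mean at most

$$\int_0^\infty\min(1,He^{-uw})\,du=\frac{1+\log H}w.$$

A survivor's expected loss on $z_{n+1}$ is at most $2\eta$. Adding the three contributions gives the next result.

**Theorem 2.** *With probability at least $0.999$, a sampled code satisfies*

$$\mu_n\le\frac{2w}\kappa\,g_{n-w}+\frac{2\log(2jn)+8}w$$

*for all $j$, all $1\le w\le n$, and every source of order $j$ and length at least $4n$. Consequently, if $g_n=o(1/\log n)$, then $\mu_n\to0$ and Occam's razor applies at every sufficiently large size.*

For the consequence, take $w=\lceil A\log n\rceil$. This gives $\limsup\mu_n\le2/A$ for every $A>0$.

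### 3.5 The converse

Fix any list $z_1,\ldots,z_n$. Under the drawing of the code, the losses $\omega_t=\omega(\theta_t,z_{t+1})$, for $0\le t<n$, are independent and have means $\gamma(\theta_t,z_{t+1})$. This resembles the classical independence of record indicators. It is also closely related to the "win-stay, lose-sample" rule of [4].

To prove it, note first that $\omega_t=1$ almost surely if $V(\theta_t)=0$. Otherwise, replace every entry of the code that lies in $R(\theta_t)$ by a blank. The resulting sequence determines $\omega_0,\ldots,\omega_{t-1}$, since a blanked entry has zero loss on $z_1,\ldots,z_t$. Given this sequence, the first blanked entry has law $\pi(\cdot\mid R(\theta_t))$, and that entry determines $\omega_t$. So $\omega_t$ is independent of the earlier losses.

We use two standard facts [5].

- *Hoeffding's lemma:* a random variable $F\in[0,1]$ satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/8}$ for all real $\lambda$.
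- *The entropy inequality:* for probability measures $Q,Q'$ and bounded $F$, we have $\int F\,dQ\le{\rm KL}(Q\|Q')+\log\int e^F dQ'$.

Put $\Delta_n=\sum_{t<n}(\omega_t-\gamma(\theta_t,z_{t+1}))$. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Delta_n}\le e^{\lambda^2n/8}$ for every list of examples.

Choose a countable $L^2(\nu)$-dense subset $\{q_i\}$ of the bounded probability densities. Let $\mathcal Q$ consist of the distributions with densities $(1-\tau)q_i+\tau$, for rational $\tau\in(0,1)$.

Suppose that $Q$ has bounded density $q$, and choose $i$ with $\|q-q_i\|_2\le\tau$. The corresponding $Q'\in\mathcal Q$, with density $q'$, satisfies

$${\rm KL}(Q\|Q')\le\int\frac{(q-q')^2}{q'}\,d\nu\le\tau\,(1+\|q-1\|_2)^2.$$

Thus $\inf_{Q'\in\mathcal Q}{\rm KL}(Q\|Q')=0$.

By Markov's inequality and the Borel–Cantelli lemma, almost every code has the following property. For each $Q'\in\mathcal Q$ and each rational $\lambda$,

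$$\int e^{\lambda\Delta_n}\,d(Q')^n\le n^2e^{\lambda^2n/8}\quad\text{for all large }n.$$

Fix such a code, and let the examples be independent with any law $Q$ of bounded density. The entropy inequality gives

$$\limsup_{n\to\infty}\ \frac\lambda n\sum_{t<n}(\mu_t-g_t)\le{\rm KL}(Q\|Q')+\frac{\lambda^2}8.$$

Take the infimum over $Q'$, divide by $|\lambda|$, and let $\lambda$ tend to zero from each side. This shows that $n^{-1}\sum_{t<n}(\mu_t-g_t)\to0$. Since $|x|=2x^+-x$, theorem 1 allows us to insert absolute values.

**Theorem 3.** *With probability at least $0.999$, a sampled code satisfies*

$$\frac1n\sum_{t<n}|\mu_t-g_t|\longrightarrow0$$

*simultaneously for all independent, identically distributed sources of finite order. In particular, the running average of $g_t$ tends to zero if and only if the running average of $\mu_t$ does.*

One code therefore satisfies theorems 1, 2, and 3 together with probability at least $0.99$.

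Unlike (3.9), the converse has no rate that is uniform over architectures. Let $\pi$ be uniform on all binary functions on a large finite set $X$, let the inputs be independent and uniform, and take $f=(M,\phi_1)$. Then $\mu_t=0$, while $g_t=\frac12(1-1/|X|)^t$.

## 4. Limits on every fixed simplicity measure

This section shows that no code, however it is designed, improves on (3.9) by more than a constant factor. Throughout, $X=\{0,1\}^m$, $Y=\{0,1\}$, $f\equiv0$, and the inputs are independent with law $P$. Thus $\varepsilon=1/2$, and for uniform $\nu$ every such source has order $m+1$.

Let $\lambda$ be a sufficiently large integer with $2^{15\lambda}\le m$. A *schedule* is a list of $J\le2^{3\lambda}$ *clusters*. Cluster $s$ has an integer *ready time* $b_s\in(2\lambda,2^\lambda]$ and an error rate $a_s\le17/\lambda$. Starting from the first example, each example kills cluster $s$ with probability $a_s$, independently over examples and clusters.

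For each schedule, appendix B builds a finite architecture such that every code has a $P$ for which, at all $t$,

$$g_t\le\langle\mathbf 1[\text{no cluster with }b_s\le t\text{ survives }t\text{ examples}]\rangle+18/\lambda, \tag{4.1}$$

$$\mu_t\ge\tfrac34\left(1-\langle\mathbf 1[\text{some cluster with }b_s\le t-\lambda\text{ survives }t\text{ examples}]\rangle-2^{-\lambda}\right). \tag{4.2}$$

In effect, the razor can use each cluster only $\lambda$ examples later than the random guesser can. Call $t$ a *failure* if $g_t\le0.01$ and $\mu_t\ge0.7$. At a failure the random guesser is accurate, while the razor does worse than a coin. We use two schedules.

**Many failures.** Given a large $n\le m$, put

$$\lambda=\min\{\lfloor\tfrac1{15}\log_2m\rfloor,\ \lfloor\tfrac12\sqrt n\rfloor\},\qquad n'=\min(n,2^\lambda)\ge4\lambda^2.$$

Let $t_1=\lambda^2$ and $t_{i+1}=\lceil(1+12/\lambda)t_i\rceil$. For each $t_i\le n'/2$, take a group of $2^{\lambda+4}$ clusters with ready time $t_i$ and error rate $1-2^{-\lambda/t_i}\le1/\lambda$. There are at most $2^{2\lambda+4}$ clusters in all.

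Suppose that $t_i\le t<t_i+\lambda$. Each cluster of group $i$ survives with probability $2^{-\lambda t/t_i}\ge2^{-\lambda-1}$, so the whole group is dead with probability at most $e^{-8}$. The clusters ready by time $t-\lambda$ all belong to earlier groups. Their expected number of survivors is at most

$$\sum_{h\ge1}2^{\lambda+4}\,2^{-\lambda(1+12h/\lambda)}<0.004.$$

By (4.1) and (4.2), $t$ is a failure.

These windows are disjoint and lie below $n$. Since $t_{i+1}\le e^{13/\lambda}t_i$, they contain at least

$$\frac{\lambda^2}{13}\log\frac{n'}{2\lambda^2} \tag{4.3}$$

sizes. Put $\Lambda=\log(2(m+1)n)$. If $\lambda=\lfloor\sqrt n/2\rfloor$, then (4.3) is at least $cn$. Otherwise $c\Lambda\le\lambda\le\Lambda$, and the logarithm in (4.3) is at least $c\log(1+n/\Lambda^2)$, whether $n'=n$ or $n'=2^\lambda$. In every case (4.3) is at least $c\Lambda^2\log(1+n/\Lambda^2)$.

**A long initial run of failures.** Put $\lambda=\lfloor\frac1{15}\log_2m\rfloor$ and $\tau=\lfloor\lambda/16\rfloor$. For each integer $i$ with $2\lambda<i\tau\le\lambda\tau$, take $2^{i+4}$ clusters with ready time $i\tau$ and error rate $1-2^{-1/\tau}$. Add one cluster with ready time $\lambda\tau$ and error rate zero.

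For $3\lambda\le t<\lambda\tau$, group $\lfloor t/\tau\rfloor$ has at least 8 expected survivors. From time $\lambda\tau$ onward the error-free cluster is ready. Thus $g_t\le0.01$ for all $t\ge3\lambda$. Also $g_t\to0$, because the architecture is finite and has an error-free defining set of positive weight.

For $t\le\lambda\tau$, every group ready by time $t-\lambda$ has $t/\tau-i\ge16$. The expected number of survivors in these groups is at most $\sum_{h\ge16}2^{4-h}=2^{-11}$, so $\mu_t\ge0.7$. The two schedules establish the following.

**Theorem 4.** *There are absolute constants $c>0$ and $n_0$ with the following properties.*

*(a) For $n_0\le n\le m$ there is a finite architecture with $m$-bit inputs and binary outputs such that every code has an input distribution producing at least*

$$c\Lambda^2\log\left(1+\frac n{\Lambda^2}\right),\qquad\Lambda=\log(2(m+1)n),$$

*failures among the sizes $t<n$. Hence (3.9) is optimal up to a constant factor in this range.*

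*(b) For $m\ge n_0$ there is such an architecture for which every code has an input distribution with $g_t\to0$ and $g_t\le0.01$ for all $t\ge\log m$, but with $\mu_t\ge0.7$ for all $t\le c\log^2m$.*

## 5. Conclusions

Convergent guessing supports Occam's razor in its conventional form, in which explanations are ranked before any data are seen. The ranking depends on the architecture, but it need not depend on the parent function, the learning set, or the question. The theorems do not say that a familiar ranking, such as the number of weights in a net, has this property; see [6] for a discussion of that issue.

The cost of committing to a ranking is small, and it has been determined. Suppose that the outputs are binary and that the guessing error is at most $0.01$ from size $\log m$ onward. By theorem 1 the razor applies at most of the first $C\log^2m$ sizes. By theorem 4 it may apply at none of the first $c\log^2m$. The waiting time is thus of order $(\log\log|X|)^2$.

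In theorem 4 the input distribution is chosen after the code. It remains open whether a code designed for one known input distribution can eliminate the exceptional sizes without any condition on the rate of convergence.

## Appendix A.

This appendix proves the concentration inequality used in (3.4).

Let $\theta$ range over a finite probability space, and let $B(\theta)\subseteq\Phi$ be measurable sets with $\langle\mathbf 1[\phi\in B(\theta)]\rangle\le p$ for every $\phi$. Let $T(\theta)$ be the first index $i$ with $\phi_i\in B(\theta)$. Given measurable payoffs $h(\theta,i,\phi)\in[0,1]$ for $\phi\in B(\theta)$, put

$$\Xi=\langle h(\theta,T(\theta),\phi_{T(\theta)})\rangle,$$

where the payoff is zero if $T(\theta)=\infty$. The claim is that, for $0<u\le1$,

$$\Pr[\Xi\ge\mathbb E\Xi+u]\le e^{-u^2/(16p)}. \tag{A.1}$$

Section 3.2 uses this with $B(\theta)=B\cap R(\theta)$ and $h=\rho\bar\ell(\phi)\mathbf 1[i\le s]$.

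Let $\mathcal F_i$ be generated by $\phi_1,\ldots,\phi_i$, and let $\Xi_i=\mathbb E[\Xi\mid\mathcal F_i]$. Let $v_i(\theta)\in[0,1]$ be the expected payoff for $\theta$ if the search for an entry in $B(\theta)$ starts at index $i+1$. This number is not random. Define

$$A_i=\langle\mathbf 1[T=i]\rangle,\qquad D_i=\big\langle\mathbf 1[T=i]\,\big(h(\theta,i,\phi_i)-v_i(\theta)\big)\big\rangle.$$

Then $|D_i|\le A_i\le p$ and $\sum_iA_i\le1$. Furthermore,

$$\Xi_i=\big\langle\mathbf 1[T<i]\,h(\theta,T,\phi_T)+\mathbf 1[T\ge i]\,v_i(\theta)\big\rangle+D_i.$$

The first term is $\mathcal F_{i-1}$-measurable, so $\Xi_i-\Xi_{i-1}=D_i-\mathbb E[D_i\mid\mathcal F_{i-1}]$.

Take $\lambda=u/(8p)$ and $\zeta_i=\lambda D_i-4\lambda^2pA_i$. Then $|\zeta_i|\le2\lambda A_i\le1$, and hence

$$e^{\zeta_i}\le1+\zeta_i+\zeta_i^2\le1+\lambda D_i.$$

It follows that $\mathbb E[e^{\zeta_i}\mid\mathcal F_{i-1}]\le\exp(\lambda\mathbb E[D_i\mid\mathcal F_{i-1}])$. Therefore

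$$\exp\Big(\lambda(\Xi_i-\Xi_0)-4\lambda^2p\sum_{l\le i}A_l\Big)$$

is a supermartingale. Since $\sum_l A_l\le1$ and $\Xi_i\to\Xi$ boundedly, we get $\mathbb Ee^{\lambda(\Xi-\mathbb E\Xi)}\le e^{4\lambda^2p}$. Markov's inequality now gives (A.1). ∎

## Appendix B.

This appendix constructs the architecture satisfying (4.1) and (4.2).

Let $d=2^{\lambda+1}$, and let $\mathbb F_4$ be the field with four elements. Choose disjoint sets $\Phi_1,\ldots,\Phi_J\subset\mathbb F_4^d$ with $|\Phi_s|=4^{b_s+3\lambda}$. There is room for them when $\lambda$ is large. Let $\Phi$ be their union, and let $\pi$ spread weight $1/J$ uniformly over each $\Phi_s$. (Duplicating defining sets would make $\pi$ uniform.)

An input encodes three things:

- a pair $(u,u_0)\in\mathbb F_4^d\times\mathbb F_4$;
- $J$ lists, each of $4^{5\lambda}$ elements of $\mathbb F_4^d$;
- $J$ bits $\sigma_1,\ldots,\sigma_J$.

This takes $2(d+1)+2dJ4^{5\lambda}+J\le2^{15\lambda}$ bits, and any further bits are ignored. If $\phi$ appears in one of the lists, its output is $\sigma_s$, where $s$ is the first such list. Otherwise its output is 0 if $u\cdot\phi+u_0=0$, and 1 if not.

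Now let any code be given. Its first occurrences order a subset of $\Phi$. Append the unlisted defining sets to this order, which can only decrease $\mu_t$. Let cluster $s$ be the last $4^{5\lambda}$ members of $\Phi_s$, and call the other members *decoys*. Since $b_s>2\lambda$, the set $\Phi_s$ contains at least $4^{b_s+3\lambda-1}$ decoys.

Under $P$, the $s$th list is always cluster $s$, the pair $(u,u_0)$ is uniform, and $\sigma_s=1$ with probability $a_s$, all independently. The clusters then die as the schedule prescribes. Each decoy has error $3/4$ and survives $t$ examples with probability $4^{-t}$. For distinct $\phi,\phi'$, the pair $(u\cdot\phi+u_0,\ u\cdot\phi'+u_0)$ is uniform on $\mathbb F_4^2$. The survival events of the decoys are therefore pairwise independent.

To prove (4.1), let $W$ be the total weight of the surviving decoys, so that $\langle W\rangle\le4^{-t}$. If a cluster with $b_s\le t$ survives, then $V\ge4^{2\lambda-t}/J$. On this event the conditional guessing error is at most

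$$17/\lambda+J4^{t-2\lambda}W.$$

The second term has mean at most $J4^{-2\lambda}\le2^{-\lambda}$, and (4.1) follows.

To prove (4.2), take any $s$ with $b_s>t-\lambda$. The number of surviving decoys in $\Phi_s$ has mean at least $4^{2\lambda}$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $4^{-2\lambda}$. So, except with probability $2^{-\lambda}$, every such $\Phi_s$ contains a surviving decoy, and that decoy precedes all of cluster $s$.

If in addition all clusters with $b_s\le t-\lambda$ are dead, then the first fitting defining set is a decoy. Its expected loss on a fresh input is $3/4$, which gives (4.2). ∎
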